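# The Role of Discrepancy in High-Confidence Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sharp Vapnik-Chervonenkis (VC) bounds on uniform deviations are the product of $e^{-2n\epsilon^2}$ and a polynomial. We study the corresponding prefactor for learning itself. The quantity considered is the least worst-case probability that a rule, allowed to randomize its predictions, exceeds the best risk in a class by more than $\epsilon$. Suppose that the class has finite VC dimension and is closed under complement, and that $n\epsilon^2$ lies between a large constant and a small power of $n$. We prove that this probability equals $e^{-2n\epsilon^2}$ times the exponential of the *combinatorial discrepancy* of the class on about $n\epsilon^2$ points, up to logarithmic corrections in this second exponent. The upper bound does not need closure under complement. For halfspaces in $\mathbb R^d$, $d\ge2$, the prefactor in this range is $\exp\{(n\epsilon^2)^{(d-1)/(2d)+o(1)}\}$, so no rule achieves a polynomial one. If the rule must return a mixture of halfspaces, the power becomes $d/(2d+1)$.

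## 1 Introduction

Talagrand [20] proved that the probability of a uniform deviation $\epsilon$ over a VC class is at most $e^{-2n\epsilon^2}$ times a power of $n\epsilon^2$. Vayatis [21, 22] obtained exact distribution-dependent rates. He also proposed that the prefactor is a sum of polynomial contributions from the *critical sets*, those whose mass is closest to $1/2$, and that its degree measures the effective complexity of the class.

Such bounds are sought because they control the probability that learning fails. We examine that probability directly, for the best possible rule. The exponential rate is again $2n\epsilon^2$, but the prefactor is of another kind. A uniform deviation needs only one critical set to deviate, whereas a learning rule must protect itself against all of them with a single bounded function. We show that the price of doing so is the discrepancy of the class. Our results concern rules with randomized predictions and failure probabilities no smaller than $\exp(-n^c)$, where $c>0$ depends on the VC dimension. The lower bounds assume closure under complement.

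The agnostic sample complexity is of order $(V+\log(1/\delta))/\epsilon^2$ in VC dimension $V$, the upper bound coming from [20]. The optimal dependence on the best risk, again up to constant factors, was obtained in [14]. Minimax tail probabilities are studied in [18], with unspecified constants in the exponent. Results of this precision cannot detect a prefactor. Kontorovich and Pinelis [10] give exact lower bounds on the expected excess risk, and Hendel and Feder [7] study error exponents of empirical risk minimization under a fixed distribution.

Randomized decisions are known to help in treatment choice under nonlinear regret [9] and in learning with adversarial noise [3]. Hereditary discrepancy is known to govern the error of differentially private answers to linear queries [17]. We are not aware of an earlier link between discrepancy and the confidence of ordinary supervised learning.

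Section 3 explains the mechanism on a family of two sets. The results are stated in Section 4 and applied in Section 5. Complete proofs are in the Appendix.

## 2 Setting

### 2.1 Notations

Let $\Gamma$ be a family of measurable subsets of a standard Borel space $\mathcal X$, with VC dimension $1\le V<\infty$. We identify a set with the function $h$ equal to $1$ on it and $-1$ elsewhere. The family is *symmetric* if it is closed under complement.

To avoid measurability questions we take $\Gamma$ countable. Halfspaces and boxes may be replaced by countable subfamilies with the same finite traces and the same best risk.

The data $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. with an arbitrary law $P$ on $\mathcal X\times\{-1,1\}$, whose marginal on $\mathcal X$ is $\mu$. A *classifier* is a measurable function $f:\mathcal X\to[-1,1]$. It predicts $1$ at $x$ with probability $(1+f(x))/2$, so its probability of error is
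$$L_P(f)=\tfrac12\big(1-\mathbb E[Yf(X)]\big).$$
A *rule* computes a classifier $\hat f$ from the data and, possibly, an independent random seed. It is a *mixture rule* if $\hat f$ is always an average of elements of $\Gamma$. Gibbs classifiers are of this form.

Throughout, we write
$$s=2\epsilon,\qquad m=ns^2=4n\epsilon^2,\qquad r_P(f)=\sup_{h\in\Gamma}\mathbb E\big[Y(h(X)-f(X))\big].$$
Thus $r_P(f)$ is twice the excess risk, and $2n\epsilon^2=m/2$. Unless stated otherwise, $K$ is a constant depending only on $V$, whose value may change from line to line.

### 2.2 Basic definitions

**Definition 2.1 (optimal failure probability)**
$$\rho^*(n,\epsilon):=\inf_{\hat f}\ \sup_P\ \mathbf{Pr}\Big\{L_P(\hat f)-\inf_{h\in\Gamma}L_P(h)>\epsilon\Big\}=\inf_{\hat f}\ \sup_P\ \mathbf{Pr}\{r_P(\hat f)>s\}.$$
We write $\rho^*_{\rm mix}$ when the infimum is over mixture rules.

**Definition 2.2 (discrepancy)**
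$$D(k):=\max_{U\subset\mathcal X,\ |U|\le k}\ \ \min_{\chi:U\to\{-1,1\}}\ \ \max_{C\in\Gamma}\Big|\sum_{x\in C\cap U}\chi(x)\Big|.$$

**Definition 2.3 (determinant function)**
$$\Delta(k):=\max\Big\{\big|\det\big(h_i(x_j)\big)_{i,j\le l}\big|^{1/l}\ :\ 1\le l\le k,\ h_i\in\Gamma,\ x_j\in\mathcal X\Big\}.$$

Both functions are nondecreasing, and $1\le\Delta(k)\le\sqrt k$ by Hadamard's inequality.

**Remark 2.4** *For $k\ge2$,*
$$\Delta(k)/K\le D(k)\le K\,\Delta(k)\log k.\tag{1}$$

Indeed, for a $p\times q$ matrix let detlb be the largest value of $|\det B|^{1/l}$ over its $l\times l$ submatrices $B$. The hereditary discrepancy of the matrix is at least $\frac12\,$detlb [12] and at most $O(\sqrt{\log p\log q})\,$detlb [8]. By Sauer's lemma, $\Gamma$ has at most $(k+1)^V$ traces on $k$ points. Finally, passing between entries $0,1$ and entries $\pm1$ changes detlb by at most an absolute factor, because adding the all-ones matrix changes a determinant by the sum of its $l^2$ cofactors.

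## 3 Heuristics - A Family of Two Sets

This section is informal and is not used in the proofs.

Let $\mathcal X$ be a single point and $\Gamma=\{1,-1\}$. Put $\beta=\mathbb EY$, and let $\bar Y$ be the sample mean. A rule that answers $\pm1$ must find the sign of $\beta$ as soon as $|\beta|>\epsilon$. It therefore fails with probability about $e^{-n\epsilon^2/2}$.

Now take $\hat f=\bar Y/s$, truncated to $[-1,1]$. For $\beta>0$ we have $r_P(\hat f)=\beta(1-\hat f)$, which exceeds $s$ only if
$$\beta-\bar Y>\beta-s+s^2/\beta\ge s.$$
The failure probability is now about $e^{-ns^2/2}=e^{-2n\epsilon^2}$. The worst case is $\beta=s$ and $\bar Y=0$, so the dangerous samples look like pure noise.

For a larger symmetric family, pure noise gives every error set $\{h(X)\neq Y\}$ mass $1/2$. All these sets are critical at once. Repeating the calculation for each $h$ suggests that the rule needs
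$$\int h\hat f\,d\mu\approx\frac1{ns}\sum_iY_ih(X_i)\qquad\text{for all }h\in\Gamma,$$
and that a mismatch $\eta$ multiplies the failure probability by $e^{m\eta}$.

At an atom of mass somewhat less than $1/m$, the noise on the right is too large for a function bounded by $1$ to reproduce. The remainder acts as a colouring of about $m$ points, which the rule has to balance on every set of $\Gamma$. This suggests a prefactor $e^{D(m)}$.

## 4 The Optimal Prefactor - Results

We work in the range
$$m\ge m_0,\qquad s\le m^{-a}.\tag{R}$$
The second condition is equivalent to $m\le n^{1/(2a+1)}$.

**Theorem 4.1** *There are constants $m_0,a,K$, depending only on $V$, such that the following holds under (R).*

*(i) For every family $\Gamma$ of VC dimension $V$,*
$$\rho^*(n,\epsilon)\le\exp\big\{-2n\epsilon^2+K\,\Delta(m)\log^2m\big\}.$$

*(ii) If $\Gamma$ is symmetric, then*
$$\rho^*(n,\epsilon)\ge m^{-K}\exp\big\{-2n\epsilon^2+\Delta(m)/96\big\}.$$
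*This remains true if the rule is told the marginal $\mu$.*

By (1), for symmetric families and under (R),
$$\frac{D(m)}{K\log m}-K\log m\ \le\ \log\Big(e^{2n\epsilon^2}\rho^*(n,\epsilon)\Big)\ \le\ K\,D(m)\log^2m.\tag{2}$$

When the discrepancy grows like a power, no mixture rule attains this prefactor.

**Theorem 4.2** *Let $\Gamma$ be symmetric. Suppose that $k^\alpha/K_0\le D(k)\le K_0k^\alpha$ for all $k\ge1$, where $0<\alpha<1/2$. Put $\gamma=1/(3-2\alpha)$, which is larger than $\alpha$. Under (R), with constants depending on $V,\alpha,K_0$,*
$$\frac{m^{\gamma}}{\log^Km}\ \le\ \log\Big(e^{2n\epsilon^2}\rho^*_{\rm mix}(n,\epsilon)\Big)\ \le\ K\,m^\gamma\sqrt{\log m}.$$

**Remark 4.3** *If $\mu$ is known and has no atoms, Theorem 4.1(i) holds for rules that use a random seed and return an ordinary $\pm1$-valued classifier.*

To see this, apply the theorem with $s(1-1/m)$ in place of $s$. The classifier produced in the proof is constant on the cells of a finite partition. Cut the cells into pieces of mass at most $\eta$, and give each piece an independent sign with mean $\hat f$. By Hoeffding's inequality, $r_P$ increases by more than $s/m$ with probability at most $\exp\{-s^2/(2m^2\eta)\}$. This is negligible for small $\eta$.

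## 5 Application - Sample Complexity

Let $N(\epsilon,\delta)$ be the least $n$ such that $\rho^*(n,\epsilon)\le\delta$, and put $t=\log(1/\delta)$.

**Corollary 5.1** *If $t\ge K$ and $2\epsilon\le(3t)^{-a}$, then*
$$2\epsilon^2N(\epsilon,\delta)\le t+K\,D(t)\log^2t.$$
*If moreover $\Gamma$ is symmetric, then*
$$2\epsilon^2N(\epsilon,\delta)\ge t+\frac{D(t)}{K\log t}-K\log t.$$

*Proof.* Condition (R) holds whenever $t\le m\le3t$. In this interval $D(t)\le D(m)\le4D(t)$, the second inequality following by splitting the points into four groups. The correction terms in (2) are $o(t)$, since $\Delta(m)\le\sqrt m$. Also, $\rho^*$ is nonincreasing in $n$, and $m$ moves in steps of $s^2\le1$. The claims follow by comparing each side of (2) with the requirement $\rho^*\le e^{-t}$. ∎

**Examples**

For halfspaces (open and closed) in $\mathbb R^d$, $d\ge2$, the discrepancy $D(k)$ has order $k^{(d-1)/(2d)}$ [1, 15]. For axis-parallel boxes it is at most a power of $\log k$ [16]. For every family with $V\ge2$ it is $O(k^{(V-1)/(2V)})$ [15]. Corollary 5.1, and the same inversion of Theorem 4.2, give Table 1.

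| Family | Rules | $2\epsilon^2N(\epsilon,\delta)-t$ |
|---|---|---|
| halfspaces in $\mathbb R^d$, $d\ge2$ | all | $t^{(d-1)/(2d)}$ |
| halfspaces in $\mathbb R^d$, $d\ge2$ | mixtures | $t^{d/(2d+1)}$ |
| boxes in $\mathbb R^d$ | all | at most a power of $\log t$ |
| any family with $V\ge2$ | all | at most $t^{(V-1)/(2V)}$ |

Table 1: The second-order term, up to powers of $\log t$, for large $t$ and $2\epsilon\le(3t)^{-a}$.

Halfplanes have VC dimension $3$, while boxes in $\mathbb R^{100}$ have VC dimension $200$. Nevertheless, for $\delta$ small enough and $\epsilon$ in the above range, halfplanes require strictly more observations.

## 6 Conclusions and Open Questions

For symmetric VC classes, in the range (R), we have shown the following.

- The complexity term in the optimal confidence of learning is the discrepancy, up to logarithms.
- The polynomial prefactor of uniform deviation bounds does not carry over to learning at the optimal exponential rate. It already fails for halfplanes.
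- When the discrepancy grows like a power, an optimal rule has to leave the convex hull of the class.

We have not treated fixed $\epsilon$, which is the regime of the conjectures of [21] on uniform deviations. For families that are not symmetric we have only an upper bound, and the right quantity may be the discrepancy of a suitable critical subfamily. The logarithmic gaps remain open. Finally, our rule comes from a minimax theorem, and we do not know an efficient one.

## Appendix - Proofs of Theorems 4.1 and 4.2

We take $m_0$ and $a$ large enough whenever needed. Euclidean norms are written $|\cdot|$.

### A. Two geometric lemmas

In this part $\mathcal X$ is finite. Norms and inner products of functions are those of $L^2(\nu)$. The first lemma uses the Cauchy-Binet formula in the way that is usual for determinant bounds (see [8]).

**Lemma A.1** *Let $\nu$ be a measure of total mass $p$, and let $k\ge1$ be an integer. There is a subspace $L$ of dimension less than $k$ such that $\operatorname{dist}(h,L)^2\le e\,p\,\Delta(k)^2/k$ for all $h\in\Gamma$.*

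*Proof.* Choose $h_1,\dots,h_k\in\Gamma$ successively, each at maximal distance $\delta_i$ from the span of its predecessors. The $\delta_i$ are nonincreasing. Computing the Gram determinant in two ways gives
$$\delta_k^{2k}\le\prod_i\delta_i^2=\frac1{k!}\int\det\big(h_i(x_j)\big)^2\,d\nu^{\otimes k}\le\frac{p^k\Delta(k)^{2k}}{k!}.$$
Take $L=\operatorname{span}(h_1,\dots,h_{k-1})$ and use $k!\ge(k/e)^k$. ∎

The next lemma replaces the projection onto $L$ by an operator that is bounded pointwise. Discarding points of large leverage is an idea from outlier removal [4].

**Lemma A.2** *Let $\nu$ be a probability with full support, let $G\subset\mathcal X$, and let $1\le\Lambda\le m$. There is a self-adjoint operator $A$, with $0\preceq A\preceq I$ and $A=\mathbb 1_GA\mathbb 1_G$, such that*
$$\|A\varphi\|_\infty\le\sqrt\Lambda\,\|\varphi\|\ \text{ for all }\varphi,\qquad\|(I-A)(h\mathbb 1_G)\|\le\frac{K\Delta(m)\log m}{\sqrt\Lambda}\ \text{ for all }h\in\Gamma.$$
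*Here $K$ is absolute.*

*Proof.* Put $\ell=\log(1+m)$. We remove blocks from $G$ one at a time. Let $G'$ be the part not yet removed, and let $p=\nu(G')$. If $p<2\ell/\Lambda$ we stop.

Otherwise, apply Lemma A.1 on $G'$ with $k=\lfloor\Lambda p/(2\ell)\rfloor\ge\Lambda p/(4\ell)$. We obtain a space $L$ of functions supported on $G'$, with
$$\operatorname{dist}(h\mathbb 1_{G'},L)^2\le4e\ell\,\Delta(m)^2/\Lambda\qquad(h\in\Gamma).$$
Let $\phi(x)$ be the vector of values at $x$ of an orthonormal basis of $L$. For $U\subset G'$ set
$$M_U=\frac1mI+\sum_{x\in U}\nu(x)\phi(x)\phi(x)^{\mathsf T}.$$
Choose $U$ to minimize $\log\det(mM_U)-\Lambda\nu(U)$.

Since $mM_{G'}=(1+m)I$ and $mM_U\succeq I$, comparison with $G'$ gives $\Lambda\nu(G'\setminus U)\le k\ell\le\Lambda p/2$. For $x\in U$, comparison with $U\setminus\{x\}$ gives
$$\log\big(1-\nu(x)\phi(x)^{\mathsf T}M_U^{-1}\phi(x)\big)\ge-\Lambda\nu(x).$$
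Hence $\phi(x)^{\mathsf T}M_U^{-1}\phi(x)\le\Lambda$ on $U$.

Define $\Phi c=\mathbb 1_U\,\phi^{\mathsf T}c$, so that $M_U=\Phi^*\Phi+I/m$. Put $A_U=\Phi M_U^{-1}\Phi^*$. Then $0\preceq A_U\preceq I$, and the Cauchy-Schwarz inequality gives
$$|A_U\varphi(x)|^2\le\Lambda\langle\varphi,A_U\varphi\rangle\le\Lambda\|\varphi\|^2.$$

Moreover $A_Uh=\Phi c$, where $c$ minimizes $\|h\mathbb 1_U-\Phi c\|^2+|c|^2/m$. The coordinate vector of the projection of $h\mathbb 1_{G'}$ onto $L$ has norm at most $1$. Using it as a competitor, we get
$$\|h\mathbb 1_U-A_Uh\|^2\le4e\ell\,\Delta(m)^2/\Lambda+1/m.$$

Remove $U$ and repeat. The remaining mass is at least halved at each step, so there are at most $1+\log_2m$ blocks. Let $A$ be the sum of the operators $A_U$, which act on disjoint blocks. The squared errors add over the blocks, and the final remainder contributes at most $2\ell/\Lambda$. ∎

### B. Upper bounds

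**Proposition B.1** *Fix $b\ge1$. Let $\mathcal X$ be finite, let $|\Gamma|\le m^b$, and let $\nu$ be a known probability with $\nu(x)\ge m^{-b}$ for all $x$. Let $\mathcal P$ be the set of laws whose marginal satisfies $\mu\le(1+1/m)\nu$. Under (R), with constants depending only on $b$, some rule satisfies*
$$\sup_{P\in\mathcal P}\mathbf{Pr}\{r_P(\hat f)>s(1-1/m)\}\le\exp\{-m/2+KW\},\qquad W=\Delta(m)\log^2m.$$
*For each integer $1\le k\le m$, some mixture rule satisfies the same bound with $W=k+\Delta(k)\sqrt{(m\log m)/k}$.*

We first deduce the upper bounds of both theorems. The proposition is then proved in B.2 to B.5, where $K$ depends only on $b$.

#### B.1 Reduction to a finite space

We use the theorem of Li, Long and Srinivasan [11], in the form given in [6]. Let $\mathcal C$ be a family of VC dimension $V'$, and let $p,\eta\in(0,1/2]$. There is an absolute constant $K_1$ such that the empirical measure $\hat P$ of at least $K_1(V'\log(1/p)+m)/(\eta^2p)$ observations satisfies, with probability at least $1-e^{-m}$,
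$$|\hat P(C)-P(C)|\le\eta\max\{P(C),p\}\qquad\text{for all }C\in\mathcal C.\tag{3}$$

We take $p=m^{-5}$ and the sets $C_{h,h'}=\{(x,y):h(x)=y\ne h'(x)\}$. They form a family of VC dimension at most $K$, and
$$\mathbb E[Y(h(X)-h'(X))]=2P(C_{h,h'})-2P(C_{h',h}).$$
We set aside three blocks of data.

*First block.* It has $\lceil m^7\rceil$ observations. Group the elements of $\Gamma$ by their trace on this block. There are at most $m^K$ groups. By (3) with $\eta=1/2$, any two members of one group satisfy $P(C_{h,h'})\le p$.

*Second block.* It has $\lceil s^{-2}\rceil$ observations. Select in each group an empirical risk minimizer for this block, and call the resulting list $\Gamma_0$. The block is large enough for (3) with $\eta=sm^4/4$. Consequently every $h\in\Gamma$ and the selected member $h'$ of its group satisfy
$$\mathbb E[Y(h(X)-h'(X))]\le4\eta p=s/m.\tag{4}$$

*Third block.* The dual VC dimension is less than $2^{V+1}$ [2]. Hence $\Gamma_0$ cuts $\mathcal X$ into $J\le m^K$ cells. Let $\hat\mu$ be the vector of cell frequencies in a further $\lceil s^{-2}\rceil$ observations. By Hoeffding's inequality, outside an event of probability at most $Je^{-2m}$, every cell satisfies
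$$\mu\le\hat\mu+s\sqrt m\le\hat\mu+\frac1{mJ}.$$
The probability $\nu=(\hat\mu+1/(mJ))/(1+1/m)$ then satisfies $\mu\le(1+1/m)\nu$ and $\nu\ge1/(2mJ)$.

The exceptional events have total probability at most $3e^{-m}$. The number $n'$ of remaining observations satisfies $m':=n's^2\in[m-3,m]$. Conditionally on the three blocks, apply Proposition B.1 to $\Gamma_0$ on the space of cells, with $m'$ in place of $m$ and with $b=b(V)$. The determinant function of $\Gamma_0$ is at most that of $\Gamma$.

Together with (4), this proves Theorem 4.1(i). For mixture rules, take $k=\lceil m^\gamma\rceil$ and use $\Delta(k)\le Kk^\alpha$. Since $\frac12+\gamma(\alpha-\frac12)=\gamma$, we obtain the upper bound of Theorem 4.2.

#### B.2 From the tail to a Bayes problem

Note that $|\mathcal X|\le m^b$. Define the following elements of $L^2(\nu)$:
$$\psi(x,y)=\frac{y\,\mathbb 1_{\{x\}}}{s\,\nu(x)},\qquad\theta_P=\mathbb E_P\,\psi(Z),\qquad\hat\theta=\frac1n\sum_i\psi(Z_i).$$
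If $h_P$ is a best element of $\Gamma$ under $P$, then $r_P(f)=s\langle\theta_P,h_P-f\rangle$.

Put $R=2m^b$ and $\Omega_P=\{\|\hat\theta-\theta_P\|_\infty\le R\}$. Hoeffding's inequality gives $P^{\otimes n}(\Omega_P^c)\le2m^be^{-2m}\le e^{-m}$.

Let $\lambda=m/(1+2/m)$, so that $m-2\le\lambda\le m$. By Markov's inequality, it is enough to find a rule such that
$$\sup_{P\in\mathcal P}\ \mathbb E_P\Big[\mathbb 1_{\Omega_P}\,e^{\lambda\langle\theta_P,\,h_P-\hat f\rangle}\Big]\le e^{\lambda/2+KW}.\tag{5}$$

Let $\mathcal F$ be $[-1,1]^{\mathcal X}$, or the convex hull of $\Gamma$ in the case of mixture rules. There are finitely many samples $S=(Z_1,\dots,Z_n)$, so the maps $S\mapsto f_S\in\mathcal F$ form a compact convex set. The expectation in (5) is convex and continuous on this set. By the minimax theorem [5], it suffices to bound, for each finitely supported prior $\pi$ on $\mathcal P$, the minimum $\Xi$ of its $\pi$-average.

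Let $f$ attain this minimum, and define the probability
$$Q(P,S)=\Xi^{-1}\,\pi(P)\,P^{\otimes n}(S)\,\mathbb 1_{\Omega_P}(S)\,e^{\lambda\langle\theta_P,\,h_P-f_S\rangle}.$$
From now on expectations refer to $Q$. Write $\theta=\theta_P$, $h=h_P$, and
$$\bar\theta=\mathbb E[\theta\mid S],\qquad\bar h=\mathbb E[h\mid S],\qquad\kappa=\mathbb E\,\mathrm{KL}\big(Q_{S\mid P}\,\|\,P^{\otimes n}\big),\qquad\mathcal R=\mathbb E\langle\theta,h-f_S\rangle.$$

The first-order condition for the minimum says that $f_S$ maximizes $\langle\bar\theta,\cdot\rangle$ over $\mathcal F$. Taking logarithms in the definition of $Q$ and integrating gives
$$\log\Xi=\lambda\mathcal R-\kappa-\mathrm{KL}(Q_P\|\pi)\le\lambda\mathcal R-\kappa.$$

Since $Q$ is supported on the events $\Omega_P$, we have $\|\theta-\bar\theta\|_\infty\le2R$. Therefore $\mathcal R\le\mathbb E\langle\theta-\bar\theta,h\rangle\le2R$. If $\kappa>2Rm$, then $\Xi\le1$ and we are done. We may thus assume $\kappa\le2Rm$, and it remains to prove
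$$\mathcal R\le\frac12+\frac\kappa\lambda+\frac{KW}m.\tag{6}$$

#### B.3 Separating drift from noise

Under $Q$ the observations are no longer independent given $P$. We recover an independent noise by a sequential coupling in the manner of Marton [13].

**Lemma B.2** *Let $G$ be a function of $S$ taking at most $e^{w_0}$ values, where $w_0\le m$. On an extension of the probability space, $\hat\theta-\theta=\tau+\zeta+\omega$, where*
$$\tfrac12\,\mathbb E\|\tau\|^2\le(\kappa+w_0)/\lambda,\qquad\mathbb E\|\omega\|\le m^K\sqrt s,$$
*and the law of $\zeta$ given $(P,G)$ is that of $\hat\theta-\theta_P$ under $P^{\otimes n}$.*

*Proof.* Let $Q_i$ be the law of $Z_i$ given $(P,G,Z_1,\dots,Z_{i-1})$, and put $\kappa_i=\mathrm{KL}(Q_i\|P)$. Conditioning on $G$ adds to $\kappa$ the conditional entropy of $G$ given $P$. The chain rule thus gives
$$\sum_i\mathbb E\kappa_i\le\kappa+w_0\le m^K.$$

Draw $(P,G)$ first. Then draw the pairs $(Z_i,Z_i')$ successively, each from a maximal coupling of $Q_i$ and $P$. Given $(P,G)$, the $Z_i'$ are i.i.d. with law $P$. Set
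$$\zeta=\frac1n\sum_i\big(\psi(Z_i')-\theta\big),\qquad\omega_1=\frac1n\sum_i\big(\psi(Z_i)-\psi(Z_i')-(\theta_{Q_i}-\theta)\big).$$
The terms of $\omega_1$ are martingale differences, and $\|\psi\|\le m^b/s$. By the inequalities of Pinsker and Jensen,
$$\mathbb E\|\omega_1\|^2\le\frac{4m^{2b}}{n^2s^2}\sum_i\mathbf{Pr}\{Z_i\ne Z_i'\}\le\frac{4m^{2b}}m\sqrt{\frac{\kappa+w_0}{2n}}\le m^Ks.$$

It remains to split $\frac1n\sum_i(\theta_{Q_i}-\theta)$. Fix $i$. Let $c_x=\sum_y|Q_i(x,y)-P(x,y)|$, so that $|\theta_{Q_i}-\theta|(x)\le c_x/(s\nu(x))$. Let $\kappa_{i,x}$ be the sum over $y$ of $q\log(q/p)-q+p$, with $q=Q_i(x,y)$ and $p=P(x,y)$. Then $\sum_x\kappa_{i,x}=\kappa_i$.

Since $q\log(q/p)-q+p\ge(q-p)^2/(2\max\{p,q\})$, the Cauchy-Schwarz inequality gives
$$c_x^2\le2\kappa_{i,x}\,(\mu(x)+c_x).$$
There are two cases.

- If $c_x\le\nu(x)/m$, then $c_x^2\le2(1+2/m)\,\kappa_{i,x}\,\nu(x)$.
- Otherwise $\mu(x)+c_x\le3mc_x$, and so $c_x\le6m\kappa_{i,x}$.

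Let $\tau_i$ be the restriction of $\theta_{Q_i}-\theta$ to the points of the first kind, and let $\omega_{2,i}$ be the rest. Then
$$\|\tau_i\|^2\le2(1+2/m)\kappa_i/s^2,\qquad\|\omega_{2,i}\|_\infty\le6m^{b+1}\kappa_i/s.$$
Take $\tau=\frac1n\sum_i\tau_i$ and $\omega=\omega_1+\frac1n\sum_i\omega_{2,i}$. The bounds follow from convexity of the squared norm and from $ns^2=m$. ∎

We record the estimates needed on $\zeta$. Condition on $(P,G)$ and let $\|\varphi\|\le1$. Then $\langle\zeta,\varphi\rangle$ has variance at most $2/m$. It is a sum of independent centred terms, each bounded by $2m^{b/2}s/m\le1/m$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\big[e^{q\langle\zeta,\varphi\rangle}\mid P,G\big]\le e^{2q^2/m}\qquad(|q|\le m).\tag{7}$$
Take $q=\sqrt{m\log m}$. For at most $m^b$ functions $\varphi_j$ determined by $(P,G)$, this gives
$$\mathbb E\big[\max_j\langle\zeta,\varphi_j\rangle\mid P,G\big]\le K\sqrt{\frac{\log m}m}\ \max_j\|\varphi_j\|.\tag{8}$$

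#### B.4 A covariance inequality

Let $A$ be a self-adjoint operator determined by $G$, with $0\preceq A\preceq I$. Set
$$u=h-\bar h,\qquad v=\theta-\bar\theta,\qquad w=(I-A)u+Av.$$
Since $v-w=(I-A)(v-u)$, we have $\|v-w\|\le\|v-u\|$. Expanding the squares,
$$\langle v,u\rangle\le\tfrac12\|u\|^2+\langle v,w\rangle-\tfrac12\|w\|^2.$$

The operator $A$ is a function of $S$, so $\mathbb E[w\mid S]=0$. Both $\bar\theta$ and $\hat\theta$ are functions of $S$. Hence
$$\mathbb E\langle v,w\rangle=\mathbb E\langle\theta-\hat\theta,w\rangle=-\mathbb E\langle\tau+\zeta+\omega,w\rangle.$$
We treat the three terms separately.

- The drift satisfies $-\langle\tau,w\rangle-\frac12\|w\|^2\le\frac12\|\tau\|^2$.
- Since $\|w\|\le2+2R$, we have $|\mathbb E\langle\omega,w\rangle|\le m^K\sqrt s\le1/m$ for $a$ large.
- The vector $(I-A)h+A\theta$ is a function of $(P,G)$, and $\mathbb E[\zeta\mid P,G]=0$. Thus $-\mathbb E\langle\zeta,w\rangle=\mathbb E\langle\zeta,(I-A)\bar h+A\bar\theta\rangle$.

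Finally, $\mathbb E\|u\|^2=1-\mathbb E\|\bar h\|^2$. Altogether,
$$\mathbb E\langle v,u\rangle\le\frac12+\frac{\kappa+w_0}\lambda+\frac1m-\frac12\,\mathbb E\|\bar h\|^2+\mathbb E\langle\zeta,(I-A)\bar h\rangle+\mathbb E\langle A\zeta,\bar\theta\rangle.\tag{9}$$
We combine this with the identity
$$\mathcal R=\mathbb E\langle v,u\rangle-\mathbb E\langle\bar\theta,f_S-\bar h\rangle.\tag{10}$$

#### B.5 Proof of (6)

**Mixture rules.** Since $\bar h\in\mathcal F$, identity (10) gives $\mathcal R\le\mathbb E\langle v,u\rangle$. Use (9) with $G$ constant, $w_0=0$ and $A=0$. Let $\Pi$ be the projection onto the space of Lemma A.1. Then
$$\langle\zeta,\bar h\rangle-\tfrac12\|\bar h\|^2\le\tfrac12\|\Pi\zeta\|^2+\max_{h'\in\Gamma}\langle\zeta,(I-\Pi)h'\rangle.$$
By the variance bound and (8), the right side has expectation at most
$$\frac km+K\Delta(k)\sqrt{\frac{\log m}{mk}}.$$
This proves (6) for mixture rules.

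**General rules.** We first choose $G$, using Maurey's sampling argument [19]. By Hoeffding's inequality and a union bound over $\mathcal X$, some average $\tilde h$ of $\lceil K\log m\rceil$ elements of $\Gamma$ satisfies $\|\tilde h-\bar h\|_\infty\le1/8$. Fix one such average for each $S$, and put $G=\{|\tilde h|\le3/8\}$. Then
$$|\bar h|\le\tfrac12\ \text{ on }G,\qquad|\bar h|\ge\tfrac14\ \text{ on }G^c.$$
Counting the possible averages shows that we may take $w_0=K\log^2m$.

Let $A$ be the operator of Lemma A.2 for this set $G$, with $\Lambda=m/(K_2\log m)$. The constant $K_2$ is chosen below.

Here $\langle\bar\theta,f_S\rangle=\|\bar\theta\|_1$, so $\langle\bar\theta,f_S-\bar h\rangle\ge\frac12\|\bar\theta\mathbb 1_G\|_1$. Also $\|\bar h\|^2\ge\nu(G^c)/16$. By (9) and (10),
$$\mathcal R\le\frac12+\frac\kappa\lambda+\frac{K\log^2m}m+T_1+T_2+T_3,$$
where
$$T_1=\mathbb E\Big[\langle\zeta,\bar h\mathbb 1_{G^c}\rangle-\frac{\nu(G^c)}{32}\Big],\qquad T_2=\mathbb E\langle\zeta,(I-A)(\bar h\mathbb 1_G)\rangle,\qquad T_3=\mathbb E\Big[\langle A\zeta,\bar\theta\rangle-\frac12\|\bar\theta\mathbb 1_G\|_1\Big].$$

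Since $\bar h$ is an average of elements of $\Gamma$, inequality (8) applies to the first two terms. It gives
$$T_1\le\mathbb E\Big[K\sqrt{\frac{\nu(G^c)\log m}m}-\frac{\nu(G^c)}{32}\Big]\le\frac{K\log m}m,$$
$$T_2\le K\sqrt{\frac{\log m}m}\cdot\frac{\Delta(m)\log m}{\sqrt\Lambda}=K\sqrt{K_2}\,\frac{\Delta(m)\log^2m}m.$$

For $T_3$, let $\mathcal B$ be the event $\{\|A\zeta\|_\infty>1/4\}$. By Lemma A.2, each value $A\zeta(x)$ is the inner product of $\zeta$ with a function of norm at most $\sqrt\Lambda$, determined by $G$. Applying (7) with $q=\pm m/(16\sqrt\Lambda)$ gives
$$\mathbf{Pr}(\mathcal B)\le2m^be^{-m/(128\Lambda)}=2m^{b-K_2/128}.$$

Write $A\zeta=\eta_1+\eta_2$, where $\eta_1$ and $\eta_2$ are obtained by centring $\mathbb 1_{\mathcal B^c}A\zeta$ and $\mathbb 1_{\mathcal B}A\zeta$ conditionally on $(P,G)$. The function $\eta_1$ is supported on $G$ and bounded by $1/2$. Hence $\langle\eta_1,\bar\theta\rangle\le\frac12\|\bar\theta\mathbb 1_G\|_1$.

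Moreover $\mathbb E\langle\eta_2,\theta\rangle=0$ and $\mathbb E\|\zeta\|^2\le2|\mathcal X|/m\le m^b$. Therefore
$$T_3\le\mathbb E\langle\eta_2,\bar\theta-\theta\rangle\le4R\,\mathbb E\big[\|\zeta\|\mathbb 1_{\mathcal B}\big]\le4R\sqrt{m^b\,\mathbf{Pr}(\mathcal B)}\le\frac1m,$$
once $K_2$ is large enough in terms of $b$. This proves (6), and with it Proposition B.1. ∎

### C. Lower bounds

In this part $\Gamma$ is symmetric. Let $\mu$ be a probability on points $x_1,\dots,x_l$, with $l\le m$. Let $P_0$ be the law with marginal $\mu$ and an independent fair label. Fix a rule $\hat f$, which may depend on $\mu$, and define
$$T(h)=s\sum_iY_ih(X_i),\qquad\xi_j=s\sum_iY_i\mathbb 1\{X_i=x_j\},\qquad\varphi_j=m\,\mu(x_j)\hat f(x_j).$$
The mismatch described in Section 3 is
$$\mathcal M=\max_{h\in\Gamma}\Big(T(h)-m\int h\hat f\,d\mu\Big)=\max_{h\in\Gamma}\Big|\sum_jh(x_j)(\xi_j-\varphi_j)\Big|.$$
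The second equality uses symmetry.

#### C.1 Change of measure

**Lemma C.1** *Suppose that $\mathbf{Pr}_{P_0}\{\mathcal M\ge g\}\ge1/400$ for some $0\le g\le\sqrt m$. Then some law $P$ with marginal $\mu$ satisfies*
$$\mathbf{Pr}_P\{r_P(\hat f)>s\}\ge m^{-K}e^{-m/2+g}.$$

*Proof.* For a trace $h$ and a multiple $\beta$ of $1/m$ in $[1/2,2]$, let $P_{h,\beta}$ have marginal $\mu$ and $\mathbb E[Y\mid X]=\beta s\,h(X)$. There are at most $m^K$ such laws.

Under $P_0$, Hoeffding's inequality gives $\mathbf{Pr}\{|T(h)|>z\}\le2e^{-z^2/(2m)}$. Hence there is an event $\mathcal E$, of probability at least $1/800$, on which $\mathcal M\ge g$ and $|T(h)|\le K\sqrt{m\log m}$ for all $h$.

On $\mathcal E$, take $h$ attaining $\mathcal M$ and put $u=(T(h)-g)/m$. Then
$$\int h\hat f\,d\mu\le u,\qquad|u|\le K\sqrt{(\log m)/m}.$$
Let $\beta$ be the least multiple of $1/m$ strictly larger than $1/(1-u)$. Then $|\beta-1-u|\le K(\log m)/m$, and
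$$r_{P_{h,\beta}}(\hat f)\ge\beta s(1-u)>s.$$

The logarithm of the likelihood ratio of the sample, for $P_{h,\beta}$ against $P_0$, is
$$\frac n2\log(1-\beta^2s^2)+\frac{\operatorname{artanh}(\beta s)}s\,T(h)=-\frac{\beta^2m}2+\beta T(h)+O(1),$$
because $ms^2\le1$. Substituting $T(h)=mu+g$, this becomes
$$-\frac m2(\beta-u)^2+\frac{mu^2}2+\beta g+O(1)\ \ge\ -\frac m2+g-K\log m.$$

Thus each outcome in $\mathcal E$ is a failure for at least one of the laws $P_{h,\beta}$, whose likelihood ratio at that outcome is at least $m^{-K}e^{-m/2+g}$. The failure probabilities of these laws therefore sum to at least $m^{-K}e^{-m/2+g}/800$. Take the largest one. ∎

#### C.2 Extremal matrices

**Lemma C.2** *Let $B=(h_i(x_j))_{i,j\le l}$ attain $\Delta:=\Delta(k)$. There is a subspace $E\subset\mathbb R^l$ of dimension $\lfloor l/2\rfloor+1$ with the following property. If $\Pi$ is the orthogonal projection onto any subspace of $E$, then*
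$$\mathcal M\ge\frac{\Delta}{4\sqrt l}\,|\Pi(\xi-\varphi)|.\tag{11}$$

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_l$ be the singular values of $B$, and let $j=\lfloor l/2\rfloor$. The product $(\sigma_1\cdots\sigma_j)^2$ is at most the sum of the squares of the $j\times j$ minors. Hence $\sigma_1\cdots\sigma_j\le\binom lj\Delta^j\le2^l\Delta^j$.

Since $\sigma_1\cdots\sigma_l=\Delta^l$, it follows that $\sigma_{j+1}^{l-j}\ge2^{-l}\Delta^{l-j}$. Thus $\sigma_{j+1}\ge\Delta/4$. Let $E$ be spanned by the first $j+1$ right singular vectors. Then $|Bz|\ge(\Delta/4)|\Pi z|$ for every $z$, and $\mathcal M\ge|B(\xi-\varphi)|/\sqrt l$. ∎

We also need a moment estimate. Suppose that the range of $\Pi$ has dimension at least $l/3$. Suppose also that it is supported on coordinates where $m\mu(x_j)$ takes a common value $q\ge1/24$.

Under $P_0$, the corresponding $\xi_j$ are centred and uncorrelated. They have variance $q$ and fourth moment at most $3q^2+s^2q\le4q^2$. So $\mathbb E|\Pi\xi|^2\ge ql/3$ and $\mathbb E|\Pi\xi|^4\le4q^2l^2$. The Paley-Zygmund inequality gives
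$$\mathbf{Pr}_{P_0}\{|\Pi\xi|^2\ge ql/6\}\ge1/144.\tag{12}$$

#### C.3 Proof of Theorem 4.1(ii)

Take the points of a matrix attaining $\Delta(m)$. If $l=1$, then $\Delta(m)=1$. In that case Lemma C.1 with $g=0$ is enough, since $\mathcal M\ge0$.

If $l\ge2$, give mass $1/(24m)$ to each of $x_1,\dots,x_{l-1}$, and the remaining mass to $x_l$. Let $\Pi$ project onto $E\cap\{z_l=0\}$, whose dimension is at least $\lfloor l/2\rfloor\ge l/3$.

By (12), $|\Pi\xi|\ge\sqrt l/12$ with probability at least $1/144$. Since $|\hat f|\le1$, we have $|\varphi_j|\le1/24$ for $j<l$, and so $|\Pi\varphi|\le\sqrt l/24$. On this event, (11) gives $\mathcal M\ge\Delta(m)/96$. Lemma C.1 concludes the proof. ∎

#### C.4 Proof of the lower bound in Theorem 4.2

Take $k=m^\gamma(\log m)^{1+1/\alpha}$, which is at most $m$, and an $l\times l$ matrix attaining $\Delta:=\Delta(k)$. Then $\Delta=\Delta(l)$, and (1) gives
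$$\frac{k^\alpha}{K\log m}\le\Delta\le Kl^\alpha.$$
In particular $l\ge m^\gamma(\log m)/K$. Let $\mu$ be uniform on the $l$ points.

Apply Lemma A.1 to the counting measure on these points, with parameter $\lceil l/8\rceil$. Every trace lies within Euclidean distance $5\Delta$ of a subspace $L$ of dimension at most $l/8$. Let $\Pi$ project onto $E\cap L^\perp$. Its rank is at least $l/3$, and $|\Pi h|\le5\Delta$ for every trace $h$. By (12) with $q=m/l$, we have $|\Pi\xi|^2\ge m/6$ with probability at least $1/144$.

The variable $\xi\cdot\Pi h=s\sum_iY_i(\Pi h)(X_i)$ has variance at most $25\Delta^2m/l$, and its terms are bounded by $5\Delta s$. By Bernstein's inequality and Sauer's lemma, with probability at least $1-1/400$,
$$\max_h\ \xi\cdot\Pi h\le K\Delta\sqrt{(m\log m)/l}.$$

For a mixture rule, $\varphi$ is $m/l$ times an average of traces. Therefore, with probability at least $1/144-1/400\ge1/400$,
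$$|\Pi(\xi-\varphi)|^2\ge|\Pi\xi|^2-\frac{2m}l\max_h\ \xi\cdot\Pi h\ge\frac m6-Km\,\frac{\sqrt{m\log m}}{l^{3/2-\alpha}}\ge\frac m{16}.$$
The last step holds for large $m$, because $3/2-\alpha=1/(2\gamma)>1$ implies $l^{3/2-\alpha}\ge\sqrt m\,(\log m)/K$.

By (11), Lemma C.1 applies with $g=\Delta\sqrt{m/l}/16$, which is at most $\sqrt m$ by Hadamard's inequality. Finally, $l\le k$ gives
$$g\ge\frac{k^{\alpha-1/2}\sqrt m}{K\log m}\ge\frac{m^\gamma}{\log^Km}.$$
The factor $m^{-K}$ of Lemma C.1 is absorbed by increasing the power of the logarithm. ∎
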